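# Constrained Online Two-stage Stochastic Optimization: The Price of Not Knowing the Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Jiang, Lyu and Su (2024) study online two-stage stochastic optimization with long-term constraints and predictions of total Wasserstein error $W_T$. They bound the regret against the dynamic optimal policy, and the constraint violation, by $\tilde O(W_T+\sqrt T)$. Their lower bound is $\Omega(W_T)$, and exact predictions allow zero regret, so the role of the $\sqrt T$ term was left open. We determine how far the bound can be improved. Among policies whose regret and violation are at most $s\in[1,\sqrt T]$ under exact predictions, the best guarantee at error $W\ge 2s$ is, up to a polylogarithmic factor,
$$W+\min\{W^2/s,\ (T^2/s)^{1/3}\}.$$
In particular, no policy guarantees $O(W_T)+o(\sqrt T)$, and constant loss under exact predictions forces loss $\tilde\Omega(T^{2/3})$ at error $T^{1/3}$. For each $s$, one algorithm attains the whole curve without knowing $W_T$, with constants independent of the number of constraints. The exponent $2/3$ comes from the first stage: if consumption can be declined in the second stage, $(T^2/s)^{1/3}$ is replaced by $\tilde\Theta(\sqrt T)$.

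## 1. Introduction

In two-stage stochastic optimization, part of a decision is fixed before the uncertain data are seen, and the rest is chosen afterwards. Hu et al. (2024), following Jiang (2023), repeat this problem over $T$ periods and link the periods by $m$ budget constraints. The data of period $t$ come from an unknown distribution $P_t$, for which a prediction $\hat P_t$ is available. The benchmark is the *dynamic optimal policy*, which knows every $P_t$ but not the future realizations. With $W_T$ the total Wasserstein error of the predictions, their Theorem 2 bounds regret and cumulative violation by $\tilde O(\sqrt{T\log m})+O(W_T)$. Their Theorem 1 gives the lower bound $\Omega(W_T)$.

These bounds agree only when $W_T$ is at least of order $\sqrt T$. The usual $\Omega(\sqrt T)$ lower bounds for resource allocation do not fill the gap, because they compare with a planner who sees the realizations. Against the dynamic optimal policy, exact predictions allow zero regret and zero violation, by dynamic programming. One might therefore hope for a guarantee of $O(1+W_T)$. Failing that, one might hope for $O(1)$ under exact predictions together with $O(W_T+\sqrt T)$ otherwise. We show that neither is possible.

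The obstacle already appears for a firm that can either sell spare parts or keep them to cover service contracts. A contract earns its fee before it is known whether a part will be needed. The best plan accepts a small chance of running short, since covering every contingency would cost too many sales. A small forecast error can make this rare and expensive shortage typical, and the firm cannot tell such an error from bad luck.

### 1.1. Main Results

Call the larger of regret and expected violation the *loss* of a policy. Let $s\in[1,\sqrt T]$ be the loss permitted under exact predictions.

Our main result is a lower bound (Theorem 1). Every such policy has worst-case loss
$$\tilde\Omega\big(W+\min\{W^2/s,\ (T^2/s)^{1/3}\}\big)$$
at error $W\ge2s$. The instances have one constraint and linear functions, and the policy may be told that the truth is one of two given sequences of distributions. A guarantee of the form $s+A\cdot W_T$ requires $s^2A^3\ge T/\mathrm{polylog}(A)$ (Corollary 1). For constant $A$ this gives $s=\Omega(\sqrt T)$, with no logarithmic loss.

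We then match the curve at all error levels simultaneously (Theorem 2). The upper bound has no logarithmic factors and does not depend on $m$. Taking $s=\sqrt T$ gives $O(W_T+\sqrt T)$, which removes the factor $\sqrt{\log m}$ for this benchmark. The algorithm solves $m$-dimensional dynamic programs, and we make no claim of computational efficiency.

Finally, we isolate the effect of the first stage. If taking the null second-stage action avoids all consumption, the curve becomes $W+\min\{W^2/s,\sqrt T\}$, up to logarithmic factors (Theorems 3 and 4). In that setting, $O(1)$ loss under exact predictions is compatible with $O(W_T+\sqrt{T\log T})$ loss in general.

### 1.2. Related Work

**Allocation with inaccurate priors.** Besides Hu et al. (2024), the closest work is Jiang, Li and Zhang (2020). They introduced $W_T$ and proved regret $O(\max\{\sqrt T,W_T\})$ against the hindsight optimum in the one-stage model. Under finite support and further regularity conditions they obtain $O(1+W_T)$, with instance-dependent constants. Our lower bound shows that such constants cannot be uniform, even with three types. The $\Omega(\sqrt T)$ bound of Arlotto and Gurvich (2019), used by Balseiro, Lu and Mirrokni (2023), also concerns the hindsight optimum. Dütting and Kesselheim (2019) study the sensitivity of prophet inequalities to errors in the prior.

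**Predictions of unknown quality.** Balseiro, Kroer and Kumar (2022) and An et al. (2024) give trade-offs for allocation with predicted demand counts and predicted shadow prices, respectively. Benomar and Perchet (2025) study the tension between performance under exact and slightly wrong predictions in competitive analysis. Closest in spirit, Cui and Dinitz (2026) prove an additive trade-off for ski rental with a distributional prediction of unknown Wasserstein error. To our knowledge, no such trade-off was known for long-term constraints against the dynamic optimal policy.

**Connections with other techniques.** Our instances adapt the two-class model of Littlewood (1972). The change of measure follows the pattern of the constrained risk inequality of Brown and Low (1996); see Lattimore (2015) for a related frontier in bandits. The upper bound uses a Huber-smoothed penalty (Nesterov 2005) and the standard comparison of dynamic programs through their Bellman errors (Müller 1997, Kearns and Singh 2002). Lemma 1 extends to a misspecified model the classical idea that marginal value is a martingale along an optimal plan (Hall 1978).

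## 2. Problem Formulation

We use the model of Hu et al. (2024). Each period $t\in[T]$ has three steps.

1. The policy chooses $c_t\in\mathcal C$ and pays $p(c_t)$.
2. A type $\theta_t\sim P_t$ is drawn, independently of the past, and revealed.
3. The policy chooses $x_t\in\mathcal K(\theta_t,c_t)$, pays $f_{\theta_t}(x_t)$, and consumes $g_{\theta_t}(c_t,x_t)\in[0,1]^m$.

The budget is $T\beta$, where $\beta\in(0,1)^m$.

**Assumption 1.**

- a. (convexity) The functions $p$, $f_\theta$ and $g_{i,\theta}$ are continuous and jointly convex in the decisions. All data are Borel in $\theta$.
- b. (compactness) We have $\mathcal K(\theta,c)=\{x\in\mathcal K:x\ge0,\ B_\theta x\le c\}$. The sets $\mathcal C$ and $\mathcal K$ are compact, convex and contain $0$, and the vectors in $\mathcal C$ are nonnegative.
- c. (boundedness) We have $|p|\le1$ and $|f_\theta|\le1$. The functions $p$, $f_\theta$ and $g_\theta$ vanish at the origin.

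Define the total cost, the state and the final overspend by
$$\mathsf{ALG}=\sum_{t=1}^T\big(p(c_t)+f_{\theta_t}(x_t)\big),\qquad z_t=-T\beta+\sum_{t'<t}g_{\theta_{t'}}(c_{t'},x_{t'}),\qquad v=\max_i z_{i,T+1}.$$
The value $\mathsf{DP}(P)$ of the dynamic optimal policy is the infimum of $\mathbb E_P[\mathsf{ALG}]$ over non-anticipating policies that know $P=(P_t)$ and have $v\le0$ almost surely.

Our policies may randomize. They know the model and the predictions $\hat P=(\hat P_t)$, but not $P$. As in Theorem 2 of Hu et al., they may overspend. We set
$$\mathsf{Regret}(\pi,P)=\mathbb E_P[\mathsf{ALG}]-\mathsf{DP}(P),\qquad \mathsf{Viol}(\pi,P)=\mathbb E_P[v^+],\qquad \mathsf{Loss}=\max\{\mathsf{Regret},\mathsf{Viol}\}.$$

The distance between two types is $d(\theta,\theta')=\|(f_\theta,g_\theta)-(f_{\theta'},g_{\theta'})\|_\infty$ if $B_\theta=B_{\theta'}$, and is $2$ otherwise. The second case lets the distance register changes in the feasible set. When $B_\theta$ is fixed, as in all our lower bounds, $d$ is the distance of Hu et al. Let $w_t$ be the 1-Wasserstein distance between $\hat P_t$ and $P_t$ under $d$, and let $W_T=\sum_t w_t$.

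Logarithms are natural and $\mathbf 1$ is the all-ones vector. Constants in lower bounds are absolute. In upper bounds, $C$ is a constant that may change between lines and depends only on
$$\kappa:=2/\min_i\beta_i.$$

## 3. Non-stationary Setting with Unknown Prediction Error

We begin with the lower bound. Take $m=1$, $\beta=1/2$, $B_\theta=0$ and types $\theta\in[0,1]$. In each period one number $\alpha_t\in[0,1]$ is chosen, at cost $-\alpha_t$ and with consumption $\theta_t\alpha_t$. There are two versions.

- In the *committed* version, $\alpha_t$ is the first-stage decision: $\mathcal C=[0,1]$, $\mathcal K=\{0\}$, $p(c)=-c$, $f_\theta=0$ and $g_\theta(c,x)=\theta c$.
- In the *declinable* version, $\alpha_t$ is the second-stage decision: $\mathcal C=\{0\}$, $\mathcal K=[0,1]$, $p=0$, $f_\theta(x)=-x$ and $g_\theta(c,x)=\theta x$.

In both versions $d(\theta,\theta')=|\theta-\theta'|$.

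**Proposition 1.** *There are absolute constants $L_0,C_0\ge3$ with the following property. Let $\gamma=3$ in the committed version and $\gamma=4$ in the declinable version. Suppose that $s\ge1$, $L\ge L_0$ and $T\ge C_0s^2L^\gamma\log L$. Then there are $\hat P$ and $P$ with $W_T\le C_0sL\log L$ such that, for every policy $\pi$ given the predictions $\hat P$,*
$$\mathsf{Loss}(\pi,\hat P)\le s\quad\Longrightarrow\quad \mathsf{Regret}(\pi,P)\ge\frac{sL^2}{C_0\sqrt{\log L}}.$$

Here is the idea in the committed version, ignoring logarithms. Early periods have $\theta_t=1$. The last $N$ periods have $\theta_t\sim\mathrm{Bernoulli}(1/L)$, so they earn $L$ per unit consumed, and their total demand fluctuates by $\sigma\approx\sqrt{N/L}$. A near-optimal reserve falls short with probability about $1/L$, and then by about $\sigma$. Covering the shortage by overspending gives expected violation $\sigma/L$, which is forbidden once $\sigma$ exceeds $sL$. A prediction error of about $\sigma$ makes the shortage typical, at a cost of $L\sigma\approx sL^2$. The construction needs $N\approx s^2L^3$ periods.

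**Theorem 1.** *Let $T\ge256$, $1\le s\le\sqrt T$ and $2s\le W\le T$, and put $\Gamma=\min\{W/s,(T/s^2)^{1/3}\}$. In the committed version there are $\hat P$ and $P$ with $W_T\le W$ such that every policy with $\mathsf{Loss}(\pi,\hat P)\le s$ has*
$$\mathsf{Loss}(\pi,P)=\Omega\left(W+\frac{\min\{W^2/s,\ (T^2/s)^{1/3}\}}{\log^{5/2}(2\Gamma)}\right).$$

We now construct a matching algorithm. Fix $s\in[1,\sqrt T]$. For a *cap* $\ell\ge1$, define the penalty
$$\phi_\ell(v)=\max_{0\le\lambda\le\ell}\big(\lambda v-s\lambda^2/2\big).$$
It is convex in $v$, nondecreasing in $v$ and $\ell$, and zero for $v\le0$. Moreover,
$$\phi_\ell'(v)=\min\{v^+/s,\ell\},\qquad \ell v^+-s\ell^2/2\le\phi_\ell(v)\le\ell v^+.\tag{1}$$
Consider the penalized dynamic program for the predictions:
$$\begin{aligned}
J^\ell_{T+1}(z)&=\phi_\ell(\max\nolimits_i z_i),\\
Q^\ell_t(z,c,\theta)&=p(c)+\min_{x\in\mathcal K(\theta,c)}\big\{f_\theta(x)+J^\ell_{t+1}(z+g_\theta(c,x))\big\},\\
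J^\ell_t(z)&=\min_{c\in\mathcal C}\ \mathbb E_{\theta\sim\hat P_t}\,Q_t^\ell(z,c,\theta).
\end{aligned}$$
Fix measurable minimizers and call the resulting decisions *$\ell$-greedy*. Write $J^\ell=J_1^\ell(z_1)$. Along the path of any policy, define
$$\Delta_t^\ell=p(c_t)+f_{\theta_t}(x_t)+J^\ell_{t+1}(z_{t+1})-J^\ell_t(z_t),\qquad H_t^\ell=1+J^\ell_{t+1}(z_t+2\cdot\mathbf 1)-J^\ell_{t+1}(z_t).$$
The *Bellman error* $\Delta^\ell_t$ is observable, and the errors telescope:
$$\mathsf{ALG}+\phi_\ell(v)=J^\ell+\sum_{t=1}^T\Delta_t^\ell.\tag{2}$$
The *price* $H^\ell_t$ bounds the cost of one unit of prediction error in period $t$. It can be of order $\ell$. The next lemma shows that its mean is bounded independently of $\ell$, even when the predictions are wrong. Put
$$\rho=1+W_T/s.$$

**Lemma 1.** *Run the $\ell$-greedy policy on types drawn from $P$. Then $\mathbb E H_t^\ell\le C\rho$ for every $t$, and*
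$$\mathbb E\,\phi_\ell'(v)\le C\rho,\qquad \mathbb E[\mathsf{ALG}+\phi_\ell(v)]\le J^\ell+C\rho W_T.$$

We also need to compare the penalized values with the benchmark and with each other.

**Lemma 2.** *If $\ell=2\kappa\cdot2^k$ for an integer $k\ge0$, then*
$$\text{(a) } J^\ell\le\mathsf{DP}(P)+C\rho W_T,\qquad \text{(b) } J^{2\kappa}\le\mathsf{DP}(P)+CW_T,\qquad \text{(c) } J^\ell\le J^{2\kappa}+C\sqrt T.$$

A high cap keeps the violation small but makes prediction errors expensive. The algorithm starts with a high cap and lowers it whenever the accumulated Bellman error becomes large.

> **Algorithm 1: Decreasing Price Cap (DPC)**
>
> **Input:** $s$, the predictions $\hat P$, caps $\ell_0>\dots>\ell_n$, and thresholds $\tau_0,\dots,\tau_{n-1}$.
>
> **Initialize:** level $j=0$ and $\Sigma=0$.
>
> **For** $t=1,\dots,T$:
> 1. Choose the $\ell_j$-greedy $c_t$, observe $\theta_t$, and choose the $\ell_j$-greedy $x_t$.
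> 2. Add $\Delta_t^{\ell_j}$ to $\Sigma$.
> 3. If $j<n$ and $\Sigma>\tau_j$, increase $j$ by one and reset $\Sigma$ to $0$.

**Theorem 2.** *Let $r=(T^2/s)^{1/3}$ and $L=\sqrt{r/s}$. Let $\pi$ be Algorithm 1 with*
$$n=1+\lfloor\log_2L\rfloor,\qquad \ell_j=4\kappa\,2^{n-j},\qquad \tau_j=K\sqrt{T\ell_j},$$
*where $K$ is a sufficiently large constant depending only on $\kappa$. Under Assumption 1, for every $\hat P$ and $P$,*
$$\mathsf{Regret}(\pi,P)\le C\big(W_T+\min\{W_T^2/s,\ r\}\big),\qquad 
\mathsf{Viol}(\pi,P)\le\begin{cases}C(s+W_T)&\text{if }W_T^2/s\le r,\\ C(r+W_T)&\text{otherwise.}\end{cases}\tag{3}$$

Theorems 1 and 2 match up to the factor $\log^{5/2}(2\Gamma)$ and a constant rescaling of $s$. For guarantees that are affine in $W_T$, as in Hu et al., the trade-off is as follows.

**Corollary 1.** *Let $s\ge1$ and $A\ge2$. If a policy has $\mathsf{Loss}\le s+AW_T$ on all instances with horizon $T$, $m=1$ and $\beta=1/2$, then*
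$$s^2A^3\log^{11/2}A=\Omega(T).$$
*Conversely, if $s^2A^3=T$, the policy of Theorem 2 has $\mathsf{Loss}\le C(s+AW_T)$ on all instances.*

## 4. Extension to the Setting with Declinable Consumption

In the committed version, a first-stage decision creates a random obligation to consume. We now exclude this possibility. Call an instance *declinable* if $g_\theta(c,0)=0$ for all $c$ and $\theta$. This includes online linear programming, and supply chain models whose long-term constraints count only second-stage shipments.

The $\sqrt T$ term remains necessary in affine guarantees, and the quadratic part of the curve is unchanged.

**Theorem 3.** *Theorem 1 holds for the declinable version with $\Gamma=\min\{W/s,(T/s^2)^{1/4}\}$ and with $\sqrt T$ in place of $(T^2/s)^{1/3}$. A guarantee $\mathsf{Loss}\le s+AW_T$ for that version, with $s\ge1$ and $A\ge2$, requires $s^2A^4\log^7A=\Omega(T)$.*

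On declinable instances the greedy Bellman errors are bounded by a constant, however high the price. A harmful prediction error is therefore detected sooner, and one reduction of the cap is enough.

**Theorem 4.** *Let $1\le s\le\sqrt T$, $r=\sqrt{T\log(eT/s^2)}$ and $L=\sqrt{r/s}$. Run Algorithm 1 with*
$$n=1,\qquad \ell_0=4\kappa\,2^{1+\lfloor\log_2L\rfloor},\qquad \ell_1=4\kappa,\qquad \tau_0=Kr,$$
*where $K$ is a sufficiently large constant depending only on $\kappa$. Then (3) holds with this $r$ on every declinable instance satisfying Assumption 1.*

For example, take $s=O(1)$ and $W_T=T^{1/3}$. The optimal worst-case loss is $\tilde\Theta(T^{2/3})$ in the general model and $\tilde\Theta(T^{1/2})$ on declinable instances.

## 5. Summary

Against the dynamic optimal policy, the $\sqrt T$ term is the cost of degrading linearly in an unknown prediction error. It can be lowered to any $s\ge1$, but the loss then grows like $W_T^2/s$. This growth stops near $(T^2/s)^{1/3}$ in the general two-stage model and near $\sqrt T$ when consumption can be declined. The exact logarithmic factors, and efficient algorithms for large $m$, remain open.

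## Appendix A. Missing Proofs for Section 3

### A.1. The Lower Bound

We use the Chernoff bound $\Pr(S\ge\mu+h)\le e^{-h^2/(3\mu)}$, valid for a binomial variable $S$ with mean $\mu$ and for $0\le h\le\mu$.

**Claim 1.** *There is an absolute constant $\delta\in(0,1)$ such that the following holds for all sufficiently large $L$. Let $S\sim\mathrm{Bin}(N,q)$ with $q\le1/4$ and $\mu=Nq\ge L^2$. Let $y^*$ be the least integer with $\Pr(S>y^*)\le1/L$. There is an integer $u\ge\sqrt{\mu/\log L}$ such that, with $k=y^*+3u$:*

- *(a) $\mu\le y^*\le k\le\mu+18\sqrt{\mu\log L}$.*
- *(b) $\Pr(S>y^*+u)\le1/(2L)$ and $\Pr(S\ge k)\ge\delta/L$.*
- *(c) If $b$ and $b'$ are the mass functions of $\mathrm{Bin}(N,q)$ and $\mathrm{Bin}(N,k/N)$, then $b'(j)/b(j)\ge0.3\,uL/\sqrt\mu$ for $k\le j\le N$.*

**Proof of Claim 1.** Put $h=y^*-\mu$. The variance of $S$ is at least $3\mu/4$, so the Berry–Esseen theorem gives $\Pr(S>\mu+\sqrt\mu)\ge0.1>1/L$. Also $\Pr(S\ge y^*)>1/L$ by minimality. Together with the Chernoff bound, these give
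$$\sqrt\mu\le h\le\sqrt{3\mu\log L}.$$
In particular $h/\mu\le\sqrt{3\log L}/L$ is small. Take $u=\lceil2\mu/h\rceil$. Then $\sqrt{\mu/\log L}\le u\le3\mu/h\le3h$, which proves (a).

For $\mu\le j\le N$,
$$\frac{b(j+1)}{b(j)}=\frac{\mu-(j-\mu)q/(1-q)}{j+1}.$$
For $j\ge y^*$ this ratio is at most $\mu/(\mu+h)\le e^{-h/(2\mu)}$, so $b(j+u)\le b(j)/e$. Summing over $j>y^*$ gives the first inequality in (b). Summing over $j\ge y^*$ gives
$$\Pr(y^*\le S<y^*+u)\ge\frac1{2L}.$$
For $y^*\le j\le y^*+4u$ we have $j-\mu\le13h$, so the ratio is at least $1-19h/\mu\ge e^{-38h/\mu}$. Since $3u\le9\mu/h$, it follows that $b(j+3u)\ge e^{-342}b(j)$ for $y^*\le j<y^*+u$. This proves (b) with $\delta=e^{-342}/2$.

The distribution $\mathrm{Bin}(N,k/N)$ has mean and mode $k\le2\mu$. By Chebyshev's inequality it puts mass at least $3/4$ on at most $5\sqrt k$ integers. Hence $b'(k)\ge0.1/\sqrt\mu$. Since $b$ decreases beyond $\mu$, we have $3u\,b(k)\le\Pr(S>y^*)\le1/L$. This proves (c) for $j=k$, and $b'(j)/b(j)$ is increasing in $j$. ∎

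**Proof of Proposition 1.** Put $(\eta,q)=(1,1/L)$ in the committed version and $(\eta,q)=(1/L,1/4)$ in the declinable version. Let
$$s'=s/\eta,\qquad N=\big\lceil(8Ls'/\delta)^2(\log L)/q\big\rceil,\qquad \mu=Nq.$$
Then $N=O(s^2L^\gamma\log L)$, so $N\le T/2$ if $C_0$ is large. Claim 1 applies, and
$$Ls'\le\delta u/8,\qquad \eta\sqrt\mu=\Theta\big(sL\sqrt{\log L}\big).\tag{4}$$

The first $T-N$ periods have $\theta_t=1$. The last $N$ periods have $\theta_t=\eta\xi_t$, where $\xi_t$ is Bernoulli with mean $q$ under $\hat P$ and mean $q'=k/N\in[q,2q]$ under $P$. By Claim 1(a) and (4),
$$W_T\le\eta(k-\mu)=O(sL\log L).$$
Write $\hat{\mathbb E}$ and $\mathbb E$ for expectation under $\hat P$ and $P$.

*Step 1: the costs.* Let $\eta y$ be the budget, possibly negative, that the policy has left after period $T-N$. The variable $y$ is independent of the $\xi_t$ and has the same law under $\hat P$ and $P$. With sums over the last $N$ periods, define
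$$S=\sum\xi_t,\qquad U=\sum(1-\alpha_t)\xi_t,\qquad R=\sum(1-\alpha_t).$$
Then $v=\eta(S-U-y)$. The *normalized cost* $(\mathsf{ALG}+T/2+N)/\eta$ equals $y+R/\eta$.

In the committed version $\alpha_t$ is independent of $\xi_t$, so $\hat{\mathbb E}U=q\,\hat{\mathbb E}R$ and $\mathbb EU=q'\,\mathbb ER$. In the declinable version $R\ge U$. In both versions,
$$\hat{\mathbb E}R/\eta\ge L\,\hat{\mathbb E}U,\qquad \mathbb ER/\eta\ge(L/2)\,\mathbb EU.\tag{5}$$

For an integer $y_0\in[0,N]$, the following policy never overspends. It leaves exactly $\eta y_0$, and then takes $\alpha_t=1$ while budget remains. After that it takes $\alpha_t=0$ in the committed version and $\alpha_t=1-\xi_t$ in the declinable version. It has $U=(S-y_0)^+$, and $R=U$ in the declinable version. Hence, under either distribution,
$$\text{the normalized benchmark is at most the expectation of }y_0+L(S-y_0)^+.\tag{6}$$

*Step 2: the reserve cannot be much larger than $y^*$.* For real $a$, let $F(a)=a+L\,\hat{\mathbb E}(S-a)^+$. Its right derivative is $1-L\hat P(S>a)$, so $F$ is minimized at $y^*$. By Claim 1(b), $F(a)\ge F(y^*)+u/2$ whenever $a\ge y^*+2u$.

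Suppose that $\mathsf{Loss}(\pi,\hat P)\le s$. By (5) and (6),
$$\mathbb Ey+L\,\hat{\mathbb E}U\le F(y^*)+s',\qquad \hat{\mathbb E}(S-U-y)^+\le s'.$$
Since $(S-y)^+\le U+(S-U-y)^+$, we obtain from (4) that
$$\mathbb EF(y)\le F(y^*)+2Ls'\le F(y^*)+u/4.\tag{7}$$
By Markov's inequality, $y\le y^*+2u$ with probability at least $1/2$.

*Step 3: change of measure.* The event $G=\{y\le y^*+2u,\ S\ge k\}$ has $\hat P(G)\ge\delta/(2L)$. On $G$ we have $U\ge u-(S-U-y)^+$. Therefore
$$\hat{\mathbb E}[U;G]\ge\frac{\delta u}{2L}-s'\ge\frac{\delta u}{4L}.$$
The likelihood ratio of $P$ to $\hat P$, jointly with the policy's random seed, is $b'(S)/b(S)$. As $U\ge0$, Claim 1(c) gives
$$\mathbb EU\ge\frac{0.3\,uL}{\sqrt\mu}\cdot\frac{\delta u}{4L}=\Omega\Big(\frac{\sqrt\mu}{\log L}\Big).\tag{8}$$

*Step 4: the regret under $P$.* Take $y_0=k+\lceil3\sqrt{k\log L}\,\rceil\le N$. The Cauchy–Schwarz and Chernoff inequalities give $\mathbb E(S-y_0)^+\le\sqrt k\,L^{-3/2}$. Thus
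$$y_0+L\,\mathbb E(S-y_0)^+\le\mu+O\big(\sqrt{\mu\log L}\big).$$
By (6), this bounds the normalized benchmark under $P$. It also bounds $F(y_0)$, and hence $F(y^*)$, because $q\le q'$.

We have $F(a)\ge\mu+(L-1)(\mu-a)$ for all $a$. So (7) implies $\mathbb Ey\ge\mu-O(\sqrt{\mu\log L})$. With (5) and (8),
$$\frac{\mathsf{Regret}(\pi,P)}{\eta}\ge\Omega\Big(\frac{L\sqrt\mu}{\log L}\Big)-O\big(\sqrt{\mu\log L}\big).$$
The first term dominates if $L_0$ is large. By (4), the regret is $\Omega(sL^2/\sqrt{\log L})$. ∎

**Proof of Theorem 1.** It suffices to obtain each of the two terms on some instance and use the instance with the larger bound.

*The term $W$.* Let $w=\min\{W,T/8\}\ge2s$ and $N=\lfloor T/2\rfloor\ge2w$. The first $T-N$ periods have type $1$. The last $N$ have type $0$ under $\hat P$ and type $w/N$ under $P$, so $W_T=w$.

Define $y$, $R$ and the normalized cost as above, with $\eta=1$. The normalized benchmark is at most $0$ under $\hat P$, so $\mathbb Ey\le s$. Under $P$ it is at most $w$, and $v=w-Rw/N-y$. Hence $R\ge2(w-y-v^+)$, and
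$$\mathsf{Regret}(\pi,P)\ge\mathbb Ey+\mathbb ER-w\ge w-s-2\,\mathsf{Viol}(\pi,P).$$
It follows that $\mathsf{Loss}(\pi,P)\ge w/6\ge W/48$. This argument applies to both versions.

*The second term.* Its numerator is $s\Gamma^2\le\Gamma W$. If $\Gamma$ is below an absolute constant, the term $W$ therefore suffices. Otherwise take $L=\Gamma/(C_0\log\Gamma)\ge L_0$. Then
$$C_0sL\log L\le s\Gamma\le W,\qquad C_0s^2L^3\log L\le s^2\Gamma^3\le T.$$
Proposition 1 gives regret $\Omega(s\Gamma^2/\log^{5/2}\Gamma)$. ∎

### A.2. The Penalized Dynamic Program

We omit the superscript $\ell$ when the cap is fixed. We write $\mathbb E_t$ for expectation given the history before $\theta_t$ is drawn.

**Claim 2.**

- *(a) $J^\ell_t(z)$ is convex in $z$ and nondecreasing in $z$ and $\ell$. Also $J_{t+1}-2\le J_t\le J_{t+1}$.*
- *(b) The function $u\mapsto J_t(z+u\mathbf 1)$ has a derivative that lies in $[0,\ell]$ and is $(1/s)$-Lipschitz. In particular $1\le H_t\le3\ell$.*
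- *(c) For $u\ge0$, we have $J_1(z_1)-J_1(z_1-u\mathbf 1)\le\kappa u$.*

**Proof of Claim 2.** (a) Monotonicity and convexity follow by backward induction. For convexity, $J_{t+1}(z+g_\theta(c,x))$ is jointly convex in $(z,c,x)$, the feasible pairs $(c,x)$ form a convex set, and partial minimization and expectation preserve convexity. The null action gives $J_t\le J_{t+1}$. The other inequality holds because a period costs at least $-2$ and consumption is nonnegative.

(b) Consider the nondecreasing $\ell$-Lipschitz functions $\psi$ for which $\psi(u)-u^2/(2s)$ is concave. This class is closed under adding constants, infima and expectations. By (1) and backward induction, it contains $u\mapsto J_t(z+u\mathbf 1)$ for every $z$. A convex member of the class has a $(1/s)$-Lipschitz derivative.

(c) Put $a=u/(T\min_i\beta_i)$, so that $z_1-u\mathbf 1\ge(1+a)z_1$. By (a), $J_1(0)\le0$ and $J_1(z_1)\ge-2T$. Monotonicity and convexity give
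$$J_1(z_1-u\mathbf 1)\ge(1+a)J_1(z_1)-aJ_1(0)\ge J_1(z_1)-2aT=J_1(z_1)-\kappa u.\qquad∎$$

For $u\ge0$, let $\Delta_t(u)$ be the Bellman error of the same decisions with $u$ extra units of every resource:
$$\Delta_t(u)=p(c_t)+f_{\theta_t}(x_t)+J_{t+1}(z_{t+1}-u\mathbf 1)-J_t(z_t-u\mathbf 1).$$
The value of these extra units is $D_t=J_t(z_t)-J_t(z_t-u\mathbf 1)$. It satisfies
$$D_1\le\kappa u,\qquad D_{t+1}-D_t=\Delta_t-\Delta_t(u).\tag{9}$$

**Claim 3.** *Let $\theta_t\sim P_t$. For any policy and any $u\ge0$,*
$$-2\le\Delta_t(u)\le4H_t,\qquad \mathbb E_t\Delta_t(u)\ge-H_tw_t.$$
*If the decisions of period $t$ are greedy, then also*
$$\mathbb E_t\Delta_t\le H_tw_t,\qquad \mathrm{Var}_t(\Delta_t)\le6H_t(2+H_tw_t).$$

**Proof of Claim 3.** Put $z=z_t-u\mathbf 1$. By convexity, $J_{t+1}(z+2\cdot\mathbf 1)-J_{t+1}(z)\le H_t-1$. With Claim 2(a), this gives $-2\le\Delta_t(u)\le H_t+3\le4H_t$.

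We next show that $Q_t(z,c,\cdot)$ is $H_t$-Lipschitz for $d$. For $g\in[0,1]^m$ and $\varepsilon\in[0,1]$, convexity and monotonicity give
$$J_{t+1}(z+g+\varepsilon\mathbf 1)-J_{t+1}(z+g)\le\varepsilon\big[J_{t+1}(z+g+\mathbf 1)-J_{t+1}(z+g)\big]\le\varepsilon(H_t-1).$$
If $B_\theta=B_{\theta'}$, the minimizer for $\theta$ is feasible for $\theta'$. Taking $\varepsilon=\min\{d(\theta,\theta'),1\}$ yields $Q_t(z,c,\theta')\le Q_t(z,c,\theta)+H_t\,d(\theta,\theta')$. If $B_\theta\ne B_{\theta'}$, then $d(\theta,\theta')=2$, and it suffices to note that $Q_t(z,c,\cdot)-p(c)-J_{t+1}(z)$ lies in $[-1,H_t]$.

Replacing $\hat P_t$ by $P_t$ therefore changes the mean of $Q_t(z,c_t,\cdot)$ by at most $H_tw_t$. Now
$$\Delta_t(u)\ge Q_t(z,c_t,\theta_t)-J_t(z),$$
and the right side has nonnegative mean under $\hat P_t$. For greedy decisions and $u=0$, equality holds and that mean is zero. This proves both bounds on the means. Finally, $0\le\Delta_t+2\le6H_t$ gives $\mathbb E_t(\Delta_t+2)^2\le6H_t(2+H_tw_t)$. ∎

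By (2) and Claim 3 with $w_t=0$, the value $J^\ell$ is the minimum of $\mathbb E_{\hat P}[\mathsf{ALG}+\phi_\ell(v)]$ over all policies, and the $\ell$-greedy policy attains it.

**Proof of Lemma 1.** Let $\bar H=\max_t\mathbb EH_t$, which is finite, and take $u=2+8W_T$. By (9) and Claim 3,
$$\mathbb ED_{t+1}\le\kappa u+2\bar HW_T.$$
Put $\psi(a)=J_{t+1}(z_t+a\mathbf 1)$, so that $\psi'(2)\ge(H_t-1)/2$. Since $z_t\le z_{t+1}\le z_t+\mathbf 1$, Claim 2 gives
$$D_{t+1}\ge\psi(0)-\psi(1-u)\ge(u-1)\psi'(1-u)\ge(u-1)\Big(\frac{H_t-1}2-\frac{u+1}s\Big).$$
Take expectations at a maximizing $t$ and divide by $u-1=1+8W_T$:
$$\frac{\bar H-1}2-\frac{u+1}s\le2\kappa+\frac{\bar H}4.$$
Since $s\ge1$, this gives $\bar H\le C\rho$.

Let $v_0=\max_iz_{i,T}$, so that $v\le v_0+1$. Then $\phi_\ell'(v)\le\phi_\ell(v_0+2)-\phi_\ell(v_0)=H_T-1$, which proves the second assertion. The third follows from (2) and $\mathbb E\Delta_t\le\bar Hw_t$. ∎

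**Proof of Lemma 2.** (a) Let $\tilde J^\ell$ be the value of the penalized program built from $P$. A feasible policy pays no penalty, so $\tilde J^\ell\le\mathsf{DP}(P)$. Run the greedy policy of that program on types drawn from $\hat P$. Its expected penalized cost is at least $J^\ell$. By Lemma 1 with $P$ and $\hat P$ exchanged, it is at most $\tilde J^\ell+C\rho W_T$.

(b) For any policy that is feasible under $P$, (2) and Claim 3 give $\mathbb E[\mathsf{ALG}]\ge J^{2\kappa}-6\kappa W_T$.

(c) Fix a cap $\ell\ge2\kappa$ and run the $\ell$-greedy policy on $\hat P$. Lemma 1 and Claim 3 then apply with zero error. Using this policy in the program with cap $2\ell$ gives
$$J^{2\ell}-J^\ell\le\mathbb E[\phi_{2\ell}(v)-\phi_\ell(v)]\le\ell\,\mathbb E(v-s\ell)^+.\tag{10}$$
We bound the tail of $v$ in two ways. First, Lemma 1 and (1) give $\Pr(v\ge s\ell)\le C/\ell$.

Second, fix $u>0$. On $\{v\ge s\ell+u\}$ we have $D_{T+1}=\ell u$, while $D_1\le\ell u/2$. Define
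$$Y_t=\frac{2(\Delta_t(u)+2)}{\mathbb E_t[\Delta_t(u)+2]},\qquad X_t=\Delta_t+2-Y_t.$$
The denominator is at least $2$ by Claim 3. Hence $0\le Y_t\le\Delta_t(u)+2$, and so $X_t\ge D_{t+1}-D_t$. Both $Y_t$ and $\Delta_t+2$ lie in $[0,6H_t]$ and have conditional mean $2$. Thus $\mathbb E_tX_t=0$ and $\mathbb E_tX_t^2\le24H_t$. By Lemma 1, $\sum_tX_t$ has variance at most $CT$. Chebyshev's inequality gives
$$\Pr(v\ge s\ell+u)\le\Pr\Big(\sum_tX_t\ge\ell u/2\Big)\le\frac{CT}{\ell^2u^2}.$$

Substituting both tail bounds in (10),
$$J^{2\ell}-J^\ell\le C\ell\int_0^\infty\min\Big\{\frac1\ell,\frac T{\ell^2u^2}\Big\}\,du\le C\sqrt{T/\ell}.$$
Summing over the caps $2\kappa,4\kappa,8\kappa,\dots$ proves (c). ∎

### A.3. The Upper Bound

**Proof of Theorem 2.** Write $W=W_T$. The parameters satisfy
$$r=sL^2\ge\sqrt T,\qquad L\ge1,\qquad L\le\ell_0\le8\kappa L,\qquad \sum_{j<n}(\tau_j+12\ell_j)\le Cr.\tag{11}$$
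We also have $r^2=TL$ and $r\le T$. Constants denoted $C'$ depend on $\kappa$ but not on $K$.

Let $j_t$ be the level used in period $t$, and let $\nu=j_T$. In this proof $\Delta_t$ and $H_t$ refer to the cap $\ell_{j_t}$.

*Step 1: bounds valid for every $W$.* Lowering the cap can only lower $J_t$. Telescoping therefore gives
$$\mathsf{ALG}+\phi_{\ell_\nu}(v)\le J^{\ell_0}+\sum_t\Delta_t.\tag{12}$$
The errors at a level $j<n$ sum to at most $\tau_j+12\ell_j$, because each error is at most $12\ell_j$. By (11) and Lemma 2(c),
$$\mathsf{ALG}+\phi_{\ell_\nu}(v)\le J^{2\kappa}+Cr+\sum_t\Delta_t\,\mathbb I\{j_t=n\}.\tag{13}$$
Since $\ell_n=4\kappa$, the last sum has mean at most $CW$. Lemma 2(b) gives $\mathsf{Regret}\le C(r+W)$.

Next let $Z_t=\Delta_t\,\mathbb I\{j_t=n\}-\Delta_t^{2\kappa}$ and $M=\sum_t(Z_t-\mathbb E_tZ_t)$. Claim 3 gives $|Z_t|\le C'$ and $\mathbb E_tZ_t\le C'w_t$. Subtracting (2), with cap $2\kappa$, from (13) yields
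$$\phi_{\ell_\nu}(v)-\phi_{2\kappa}(v)\le C(r+W)+M.$$
By (1) and $\ell_\nu\ge4\kappa$, the left side is at least $\ell_\nu v^+/2-s\ell_0^2/2$. Since $s\ell_0^2\le Cr$, we have on every path
$$\ell_\nu v^+\le C(r+W)+2M.\tag{14}$$
Taking expectations gives $\mathsf{Viol}\le C(r+W)$. This proves (3) when $W^2/s>r$. From now on assume $W^2/s\le r$, that is, $W\le r/L$.

*Step 2: the cap is rarely lowered.* We show that
$$\Pr(\nu\ge j)\le C\,4^{-j}\rho/L\qquad(1\le j\le n).\tag{15}$$
Run the $\ell_0$-greedy policy for the whole horizon on the same types, and call this the *reference run*. It agrees with the algorithm as long as the level is $0$.

In the reference run, the partial sums of the Bellman errors are bounded above by $\sum_tH_t^{\ell_0}w_t$ plus a martingale. By Lemma 1, the first term has mean at most $C\rho W\le C\rho r/L$. By Claim 3 and Lemma 1, the martingale has variance at most $C\rho(T+\ell_0W)\le C\rho T$. Since $\tau_0\ge r$, Markov's inequality and Doob's maximal inequality give
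$$\Pr(\nu\ge1)\le C\rho/L+C\rho T/r^2\le C\rho/L.$$

Now condition on the history at entry into a level $1\le j<n$. During this level $H_t\le3\ell_j$. As $W\le\sqrt{T/L}$, the conditional means of the errors have partial sums at most $3\ell_jW\le C'\sqrt{T\ell_j}$. Their conditional variances sum to at most $C'T\ell_j$. By Doob's inequality, the threshold $\tau_j$ is crossed with probability at most $C'/(K-C')^2$. This is at most $1/4$ for large $K$, which proves (15).

*Step 3: regret.* At level $0$ the price equals that of the reference run. Hence
$$\mathbb EH_t\le C\rho+3\ell_0\Pr(\nu\ge1)\le C\rho.$$
By (12), Claim 3 and Lemma 2(a),
$$\mathsf{Regret}\le C\rho W=C(W+W^2/s).$$

*Step 4: violation.* Let $G_0=\{\nu=0,\ v>s\ell_0\}$, and let $G_j=\{\nu=j\}$ for $j\ge1$. Outside these events, the algorithm coincides with the reference run and $v^+=s\phi'_{\ell_0}(v)$. By Lemma 1, this case contributes at most $Cs\rho$ to $\mathbb Ev^+$. The same lemma gives $\Pr(G_0)\le C\rho/L$.

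Since $W\le r$, (14) implies $v^+\le Cr/\ell_\nu+2(M-Kr)^+$. We have $r^2/T\ge\frac13\log(T/s^2)$. So, for large $K$, Azuma's inequality gives
$$\mathbb E(M-Kr)^+\le C'\sqrt T\,e^{-K^2r^2/(C'T)}\le C'\sqrt T\cdot\frac{s^2}T\le C's.$$
Combining these bounds,
$$\mathbb Ev^+\le Cs\rho+Cr\sum_{j=0}^n\frac{\Pr(G_j)}{\ell_j}.\tag{16}$$
By (15) and $\ell_j\ge2^{-j}L$, the sum is at most $C\rho/L^2$. As $r/L^2=s$, we conclude that $\mathsf{Viol}\le Cs\rho=C(s+W)$. ∎

**Proof of Corollary 1.** Take $L=C_1A\log^{3/2}A$. For a sufficiently large absolute constant $C_1$, we have $L\ge L_0$ and
$$\frac{L^2}{C_0\sqrt{\log L}}>1+AC_0L\log L.$$
If $T\ge C_0s^2L^3\log L$, then Proposition 1 contradicts the assumed guarantee. Hence
$$T<C_0s^2L^3\log L=O(s^2A^3\log^{11/2}A).$$
For the converse, $s^2A^3=T$ gives $\sqrt{r/s}=A$ in Theorem 2. Bounding a minimum by a geometric mean gives $\min\{W_T^2/s,r\}\le AW_T$. ∎

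## Appendix B. Missing Proofs for Section 4

**Proof of Theorem 3.** The bound $\Omega(W)$ in the proof of Theorem 1 covers the declinable version. With the new $\Gamma$ we have $s\Gamma^2=\min\{W^2/s,\sqrt T\}\le\Gamma W$, so that bound suffices when $\Gamma$ is bounded.

For large $\Gamma$, take $L=\Gamma/(C_0\log\Gamma)$. Then $C_0sL\log L\le W$ and $C_0s^2L^4\log L\le s^2\Gamma^4\le T$. Proposition 1 with $\gamma=4$ gives regret $\Omega(s\Gamma^2/\log^{5/2}\Gamma)$.

For affine guarantees, choose $L$ as in the proof of Corollary 1. Proposition 1 now forces $T<C_0s^2L^4\log L=O(s^2A^4\log^7A)$. ∎

**Proof of Theorem 4.** These parameters satisfy (11), so Step 1 of the proof of Theorem 2 applies unchanged. It remains to treat $W=W_T\le r/L$.

The action $x=0$ is always feasible and consumes nothing. Hence $Q_t(z,c,\theta)-J_{t+1}(z)\in[-2,1]$. By Claim 2(a), every greedy Bellman error lies in $[-2,3]$. At level $0$, the conditional means of the errors have partial sums at most $3\ell_0W\le24\kappa r$. The maximal Azuma–Hoeffding inequality gives, for large $K$,
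$$\Pr(\nu=1)\le\exp\Big(-\frac{2(K-24\kappa)^2r^2}{25\,T}\Big)\le\frac{s^2}T\le\frac sr=\frac1{L^2}.$$
The third inequality is $\sqrt{a\log(ea)}\le a$ with $a=T/s^2\ge1$.

Thus $\ell_0\Pr(\nu=1)\le C$, and Step 3 gives $\mathsf{Regret}\le C\rho W$. The derivation of (16) also applies, since $r^2/T\ge\frac13\log(T/s^2)$. The two terms of the sum in (16) are at most $C\rho/L^2$ and $1/L^2$. Therefore $\mathsf{Viol}\le Cs\rho=C(s+W)$. ∎
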